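\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\T}{\mathbb{T}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\fh}{\widehat{f}}
\newcommand{\ft}{\widetilde{f}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Necessary and sufficient conditions for asymptotic normality of the normalized discrete associated-kernel estimator, with sharp CoM-Poisson bandwidths}
\author{Claude}
\date{Autonomous unpublished manuscript}
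\maketitle

\begin{abstract}
\noindent
The normalized discrete associated-kernel estimator of a probability mass function (pmf) is known to be asymptotically normal when the kernel concentrates uniformly in the target and the bandwidth is $h_n=o(n^{-1/2})$. We replace these assumptions by necessary and sufficient conditions for consistency, and for asymptotic normality, under every pmf. For the CoM-Poisson kernel, which turns out to violate the earlier assumptions, the normalizing variable is $1+\OO(h_n^2)$ whatever the sample, and normality holds for all pmfs if and only if $h_n=\OO(n^{-1/4})$. The exact condition becomes $h_n=\OO(n^{-1/(4+2r)})$ under a moment of order $r$, and $h_n=o(1/\log^2 n)$ under an exponential moment. With a cross-validated bandwidth, a central limit theorem in $\ell^2$ holds for every pmf. Finally, the normalized binomial estimator with vanishing bandwidth is inconsistent for every pmf.
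\end{abstract}

\section{Introduction}\label{sec:intro}

Discrete associated kernels smooth the observed frequencies of categorical or count data while adapting to their support. Standard examples are the kernel of \citet{AA76}, the triangular kernels \citep{KSZ07}, the binomial kernel \citep{KSK11} and the Conway--Maxwell--Poisson (CoM-Poisson) kernel \citep{HSF}. The resulting estimate need not have total mass one, so it is divided by its mass before use. This paper determines when that division is asymptotically harmless. We work with the following notion; see \citet{KSK11} and \citet{EKS}.

\begin{definition}\label{def:dak}
Let $\T\subseteq\mathbb{R}$ be discrete. For $x\in\T$ and $h>0$, let $Z_{x,h}$ be a random variable with pmf $K_{x,h}$ and discrete support $\mathbb{S}_x\ni x$. The family $(K_{x,h})$ is a second-order discrete associated kernel if $\E Z_{x,h}\to x$ and $\Var(Z_{x,h})\to0$ as $h\to0$, for each $x$.
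\end{definition}

By Chebyshev's inequality, such a kernel satisfies
\begin{equation}\label{eq:diag}
\lim_{h\to0}K_{x,h}(x)=1,\qquad x\in\T.
\end{equation}
Given independent observations $X_1,\dots,X_n$ with pmf $f$ on $\T$ and deterministic bandwidths $h_n\to0$, put
\begin{equation}\label{eq:est}
\ft_n(x)=\frac1n\sum_{i=1}^nK_{x,h_n}(X_i),\qquad C_n=\sum_{x\in\T}\ft_n(x),\qquad \fh_n(x)=\frac{\ft_n(x)}{C_n}.
\end{equation}
The property of interest is
\begin{equation}\label{eq:N}
\sqrt n\,\{\fh_n(x)-f(x)\}\xrightarrow[n\to\infty]{\mathcal D}\mathcal N\big(0,f(x)\{1-f(x)\}\big),
\end{equation}
where $\mathcal N(0,0)$ is the point mass at $0$. \citet{AK09} studied $\ft_n$. For $\fh_n$, the closest earlier work is \citet{EKS}, which we quote in its version of February 2022. Set
$$\omega_n=\sup_{x\in\T}|\E Z_{x,h_n}-x|+\sup_{x\in\T}\Var(Z_{x,h_n}).$$
Their assumptions are $\mathbf{(A1)}$: $\omega_n\to0$, and $\mathbf{(A2)}$: $\omega_n=\OO(h_n)$. Their proofs also use a constant $d_0>0$ such that $|z-x|\ge d_0$ for all $x\in\T$ and $z\in(\T\cup\mathbb S_x)\setminus\{x\}$. We regard this as part of both assumptions.

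\begin{theorem}[\citealp{EKS}]\label{th:EKS}
Under $\mathbf{(A1)}$, $C_n\to1$ in mean square and $\fh_n(x)\to f(x)$ in probability for each $x$. Under $\mathbf{(A2)}$ and $\sqrt n\,h_n\to0$, \eqref{eq:N} holds whenever $f(x)>0$.
\end{theorem}

Later work has introduced further discrete kernels \citep{SD24} and obtained analogous statements for continuous ones; see \citet{SKL25} and its references. To our knowledge, only sufficient conditions are available. Cross-validation for finitely many categories was analysed by \citet{LR03} and \citet{OLR06}. On an infinite support, \citet{Pas} obtained a limit theorem in $\ell^2$ for a different cross-validated estimator, which mixes the empirical pmf with a monotone fit.

We improve Theorem \ref{th:EKS} in three ways. First, we characterize the kernels and bandwidths for which consistency, or normality, holds for all $f$. Second, we find the exact bandwidth range for the CoM-Poisson kernel. This kernel is the main illustration in \citet{EKS}, but we show that it satisfies neither $\mathbf{(A1)}$ nor $\mathbf{(A2)}$; it nevertheless tolerates bandwidths far above $n^{-1/2}$. Third, we cover cross-validated bandwidths on infinite supports. Section \ref{sec:results} contains the statements and ends with the binomial kernel. All proofs are in Section \ref{sec:proofs}.

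\section{Results and illustrations}\label{sec:results}

Let $p_n$ be the empirical pmf, $\delta_z$ the point mass at $z$, and $\|\cdot\|_r$ the norm of $\ell^r(\T)$. Write
$$K_hg(x)=\sum_{z\in\T}K_{x,h}(z)g(z),\qquad c_h(z)=\sum_{x\in\T}K_{x,h}(z),$$
so that $\ft_n=K_{h_n}p_n$ and $C_n=\sum_zp_n(z)c_{h_n}(z)$. We assume $c_h(z)<\infty$, without which $\fh_n$ is undefined. Of Definition \ref{def:dak}, the general results use only \eqref{eq:diag} and $K_{x,h}(x)>0$. They therefore hold on any countable set, multivariate supports included.

Our first assumption concerns the sums $c_h$ alone:
$$\mathbf{(B1)}:\quad c_{h_n}(z)\to1\ \text{ for each }z\in\T,\qquad\limsup_{n\to\infty}\,\sup_{z\in\T}c_{h_n}(z)<\infty.$$

\begin{proposition}\label{prop:Cn}
Under $\mathbf{(B1)}$ and for every $f$, $|C_n-1|+\|\fh_n-f\|_1\to0$ almost surely and in $L^r$ for all finite $r$. Moreover, with $\beta_n(x)=\E\ft_n(x)-f(x)\E C_n$,
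\begin{equation}\label{eq:expansion}
\sqrt n\{\fh_n(x)-f(x)\}=\sqrt n\{p_n(x)-f(x)\}+\frac{\sqrt n\,\beta_n(x)}{C_n}+o_{\PP}(1).
\end{equation}
Hence \eqref{eq:N} holds if and only if $\sqrt n\,\beta_n(x)\to0$.
\end{proposition}

\begin{theorem}[Consistency]\label{th:cons}
One has $\fh_n(x)\to f(x)$ in probability for every pmf $f$ and every $x\in\T$ if and only if $\mathbf{(B1)}$ holds.
\end{theorem}

For normality, one must allow for the fact that a common factor in the kernel cancels in $\fh_n$. Fix any $x_0\in\T$, put $\gamma_n=K_{x_0,h_n}(x_0)$, and consider
$$\mathbf{(B2)}:\quad\begin{cases}
\sum_{x\in\T}|K_{x,h_n}(z)-\gamma_n\one_{\{x=z\}}|=o(n^{-1/2})&\text{for each }z\in\T,\\[2pt]
\sup_{z\in\T\setminus\{x\}}K_{x,h_n}(z)=\OO(n^{-1/2})&\text{for each }x\in\T,\\[2pt]
\sup_{z\in\T}|c_{h_n}(z)-\gamma_n|=\OO(n^{-1/2}).
\end{cases}$$

\begin{theorem}[Asymptotic normality]\label{th:norm}
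The following are equivalent:
\begin{itemize}
\item[(i)] \eqref{eq:N} holds for every pmf $f$ and every $x$ with $f(x)>0$;
\item[(ii)] $\mathbf{(B2)}$ holds;
\item[(iii)] $\sqrt n\{\fh_n(x)-p_n(x)\}\to0$ almost surely, for every pmf $f$ and every $x$.
\end{itemize}
\end{theorem}

These conditions are statistical counterparts of the Silverman--Toeplitz conditions of summability theory \citep[Chapter III]{Hardy}. Their necessity is proved by adapting the classical gliding-hump and category arguments. Theorem \ref{th:EKS} is a special case.

\begin{corollary}\label{cor:old}
$\mathbf{(A1)}$ implies $\mathbf{(B1)}$, and $\mathbf{(A2)}$ with $\sqrt n\,h_n\to0$ implies $\mathbf{(B2)}$.
\end{corollary}

We now turn to the CoM-Poisson kernel on $\T=\N=\{0,1,\dots\}$, with $0<h\le1$. It is defined by $K_{0,h}=\delta_0$ and, for $x\ge1$,
$$K_{x,h}(z)=\frac{\lambda^z}{D\,(z!)^{1/h}},\qquad z\in\N,$$
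where $D$ is the normalizing constant and $\lambda=\lambda(x,h)$ makes the mean equal to $x$. \citet{Huang} proved \eqref{eq:diag} for this kernel, by placing $\lambda$ between $x^{1/h}$ and $(x+1)^{1/h}$ for fixed $x$ and small $h$. Since $C_n$ involves all targets at once, we need estimates that are uniform in $x$. They involve the variance of the discrete Gaussian law:
$$G_s(k)=\frac{e^{-k^2/(2s)}}{\sum_{j\in\Z}e^{-j^2/(2s)}},\qquad V(s)=\sum_{k\in\Z}k^2G_s(k),\qquad s>0.$$

\begin{proposition}\label{prop:CMP}
For the CoM-Poisson kernel, $\sup_x\Var(Z_{x,h})=\infty$ for every $h\in(0,1]$. However, there is an absolute constant $M$ such that
\begin{equation}\label{eq:col}
|c_h(z)-1|\le Mh^2\exp\Big\{-\frac1{7h(z+1)}\Big\},\qquad z\in\N,\ 0<h\le1.
\end{equation}
Furthermore,
\begin{equation}\label{eq:collim}
\frac{c_h(z)-1}{h^2}\longrightarrow\frac{V''(s)}2\qquad\text{as }h\to0\text{ and }hz\to s\in(0,\infty).
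\end{equation}
\end{proposition}

Thus $\mathbf{(A1)}$ fails, yet $|C_n-1|\le Mh_n^2$ for every sample. In particular $\mathbf{(B1)}$ holds, and $\fh_n$ is strongly consistent in $\ell^1$ whenever $h_n\to0$. The admissible bandwidths for normality are as follows.

\begin{theorem}[Sharp CoM-Poisson bandwidths]\label{th:CMP}
Consider the CoM-Poisson kernel with $h_n\to0$.
\begin{itemize}
\item[(a)] Let $r\ge0$. Then \eqref{eq:N} holds for all $x$ and all $f$ with $\E X_1^r<\infty$ if and only if $h_n=\OO(n^{-1/(4+2r)})$. In particular, it holds for all $x$ and all $f$ if and only if $h_n=\OO(n^{-1/4})$.
\item[(b)] It holds for all $x$ and all $f$ with $\E e^{aX_1}<\infty$ for some $a>0$ if and only if $h_n\log^2n\to0$.
\item[(c)] Suppose that $\overline F(t)=\PP(X_1>t)$ is regularly varying with index $-\alpha<0$. Then $\E C_n-1\sim A_\alpha h_n^2\,\overline F(1/h_n)$, where
$$A_\alpha=\frac{\alpha(\alpha+1)(\alpha+2)}2\int_0^\infty\frac{V(s)}{s^{\alpha+3}}\,ds\in(0,\infty).$$
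Put $\ell_n=\sqrt n\,h_n^2\,\overline F(1/h_n)$. If $f(x)>0$, then \eqref{eq:N} holds if and only if $\ell_n\to0$. If $\ell_n\to\ell<\infty$, the limit is normal with the same variance and with mean $-\ell A_\alpha f(x)$.
\end{itemize}
When the condition in (a) or (b) fails, there is a pmf of the class for which $\sqrt n\{\fh_n(x)-f(x)\}$ is not tight at any $x$.
\end{theorem}

For instance, the four simulation scenarios of \citet{EKS} have exponential moments. Part (b) allows $h_n=1/\log^3n$ for them, whereas that paper illustrates normality with $h_n=1/(\sqrt n\log n)$. The proof shows that all three thresholds come from $C_n$: the bias of $\ft_n(x)$ is exponentially small in $1/h_n$.

In practice the bandwidth depends on the data. Let $\fh_{n,h}$ be the normalized estimator with bandwidth $h$, and $\fh_{n,h,-i}$ the normalized estimator computed without $X_i$. The least-squares cross-validation criterion is
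$$CV_n(h)=\|\fh_{n,h}\|_2^2-\frac2n\sum_{i=1}^n\fh_{n,h,-i}(X_i).$$
(Both terms are normalized here; the formula displayed by \citet{EKS} normalizes only the first.) Fix $h_0>0$, and let $\widehat h_n\in(0,h_0]$ be any statistic such that $CV_n(\widehat h_n)\le\inf_{0<h\le h_0}CV_n(h)+\eps_n/n$, where $\eps_n\to0$. We assume
$$\mathbf{(B3)}:\quad h\mapsto K_{x,h}(z)\text{ is continuous},\quad\lim_{h\to0}c_h(z)=1,\quad\sup_{h\le h_0}\sup_{z\in\T}c_h(z)<\infty,$$
the first two conditions holding for all $x,z\in\T$.

\begin{theorem}[Cross-validation]\label{th:CV}
Assume $\mathbf{(B3)}$, and that $K_hf$ is not proportional to $f$ for any $h\in(0,h_0]$. Then, almost surely,
$$\widehat h_n\to0\qquad\text{and}\qquad\sqrt n\,\|\fh_{n,\widehat h_n}-p_n\|_2\to0.$$
Consequently, $\sqrt n(\fh_{n,\widehat h_n}-f)$ converges in distribution in $\ell^2(\T)$ to the centered Gaussian element with covariance $f(x)\one_{\{x=y\}}-f(x)f(y)$. For the CoM-Poisson kernel with $h_0=1$, the assumptions hold for every pmf $f$.
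\end{theorem}

The non-proportionality condition excludes cases such as a uniformly distributed categorical variable, for which \citet{OLR06} showed that cross-validation behaves differently.

For the CoM-Poisson kernel, no deterministic sequence $h_n\to0$ gives this $\ell^2$ limit for all $f$. Indeed, let $n_j=16^j$. By \eqref{eq:moments} below, there are points $z_j$ with $\max_zK_{z_j,h_{n_j}}(z)\le4^{-j}$. For $f=\sum_{j\ge1}2^{-j}\delta_{z_j}$, we then have $\sqrt{n_j}\{f(z_j)-\fh_{n_j}(z_j)\}\ge2^j-1/C_{n_j}\to\infty$.

Our last illustration is the binomial kernel $K^B_{x,h}$, the pmf of $\mathcal B(x+1,(x+h)/(x+1))$ for $0\le h<1$, which is not of second order. The simulations of \citet{EKS} suggested that normalization might make it consistent. With a vanishing bandwidth, this never happens.

\begin{proposition}\label{prop:fixed}
Let $K$ be either the CoM-Poisson operator $K_h$ with $0<h\le1$, or the binomial operator $K_0^B$. There is no pmf $f$ on $\N$ such that $Kf$ is proportional to $f$. Consequently, for the binomial kernel with $h_n\to0$ and for every $f$, there is an $x$ at which $\fh_n(x)$ does not converge in probability to $f(x)$.
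\end{proposition}

\section{Proofs of results}\label{sec:proofs}

By the strong law and Scheff\'e's lemma, $\|p_n-f\|_1\to0$ almost surely. On this event, if functions $u_n$ on $\T$, possibly random, tend to $0$ pointwise and are uniformly bounded for large $n$, then
\begin{equation}\label{eq:dom}
\sum_zp_n(z)|u_n(z)|\le\sum_zf(z)|u_n(z)|+\|u_n\|_\infty\|p_n-f\|_1\longrightarrow0.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:Cn}]
Put
$$d_n(z)=\sum_x|K_{x,h_n}(z)-\one_{\{x=z\}}|=c_{h_n}(z)+1-2K_{z,h_n}(z).$$
By \eqref{eq:diag} and $\mathbf{(B1)}$, $d_n$ tends to $0$ pointwise and is eventually uniformly bounded. Also,
\begin{equation}\label{eq:l1}
\|\fh_n-\ft_n\|_1=|C_n-1|\le\|\ft_n-p_n\|_1\le\sum_zp_n(z)d_n(z).
\end{equation}
Almost sure convergence follows from \eqref{eq:dom}, and convergence in $L^r$ from boundedness.

Next, let $u_n(z)=K_{x,h_n}(z)-\one_{\{z=x\}}-f(x)\{c_{h_n}(z)-1\}$. Then
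$$C_n\{\fh_n(x)-f(x)\}=p_n(x)-f(x)+\frac1n\sum_{i=1}^nu_n(X_i).$$
We have $\E u_n(X_1)=\beta_n(x)$ and $|u_n|\le2d_n$, so $\Var\{u_n(X_1)\}\to0$. This gives \eqref{eq:expansion}.

If $\sqrt n\beta_n(x)$ is unbounded, the left side of \eqref{eq:expansion} is not tight. If it tends to a finite $b$ along a subsequence, the limit law along that subsequence is the law in \eqref{eq:N} shifted by $b$. This proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cons}]
Sufficiency is contained in Proposition \ref{prop:Cn}. Conversely, $f=\delta_z$ gives $K_{z,h_n}(z)/c_{h_n}(z)\to1$, whence $c_{h_n}(z)\to1$.

Suppose that the second part of $\mathbf{(B1)}$ fails. Choose increasing $n_j\ge4^j$ and points $z_j$ with $c_{h_{n_j}}(z_j)\ge4^j$, and let $f=\sum_{j\ge1}2^{-j}\delta_{z_j}$. Chebyshev's inequality gives
$$\PP\{p_{n_j}(z_j)<f(z_j)/2\}\le\frac4{n_jf(z_j)}\le2^{2-j}.$$
Hence $C_{n_j}\ge2^{j-1}$ with probability tending to one. It follows that $\fh_{n_j}(z_1)\le1/C_{n_j}\to0$ in probability, although $f(z_1)\ge1/2$.
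\end{proof}

\begin{proof}[Proof of Theorem \ref{th:norm}]
Put
$$L_n(x,z)=\sqrt n\{K_{x,h_n}(z)-\gamma_n\one_{\{x=z\}}\},\qquad\Lambda_n(z)=\sum_xL_n(x,z),$$
and $W_n(x)=\sqrt n\{\fh_n(x)-p_n(x)\}$. Assumption $\mathbf{(B2)}$ says that $\sum_x|L_n(x,z)|\to0$ for each $z$, and that $\sup_z|L_n(x,z)|+\sup_z|\Lambda_n(z)|=\OO(1)$ for each $x$. From \eqref{eq:est},
\begin{equation}\label{eq:key}
\begin{aligned}
C_n&=\gamma_n+n^{-1/2}\sum_zp_n(z)\Lambda_n(z),\\
C_nW_n(x)&=\sum_zp_n(z)\{L_n(x,z)-p_n(x)\Lambda_n(z)\}.
\end{aligned}
\end{equation}
Since $\gamma_n\to1$, \eqref{eq:dom} shows that (ii) implies (iii). The central limit theorem for $p_n(x)$ shows that (iii) implies (i). We now assume (i) and prove (ii).

\paragraph{$\diamond$ Step 1: The pointwise condition.}
Taking $f=\delta_z$ gives $\sqrt n\{1-K_{z,h_n}(z)/c_{h_n}(z)\}\to0$. Therefore $c_{h_n}(z)\to1$ and $\sum_{x\ne z}|L_n(x,z)|\to0$.

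We have $L_n(x_0,x_0)=0$. For $z\ne x_0$, take $f=(\delta_{x_0}+\delta_z)/2$. Then $C_n\to1$, and \eqref{eq:key} yields
$$W_n(x_0)=-\{1/4+o_\PP(1)\}L_n(z,z)+o_\PP(1).$$
By (i), $W_n(x_0)$ is tight, so $L_n(z,z)$ is bounded. A limit point $b$ of $L_n(z,z)$ shifts the limit law in \eqref{eq:N} by $-b/4$, so $b=0$. Thus $\sum_x|L_n(x,z)|\to0$.

\paragraph{$\diamond$ Step 2: The uniform conditions.}
Fix $x$. The pmfs on $\T$ form a complete metric space under the $\ell^1$ distance. For integers $m\ge1$, let
$$F_m=\big\{f:\ \PP_f(|W_n(x)|>m)\le1/4\ \text{ for all }n\ge1\big\}.$$
These sets are closed, because $|\PP_f(E)-\PP_g(E)|\le n\|f-g\|_1$ for $E\subseteq\T^n$. By tightness they cover the nonempty open set $\{f:f(x)>0\}$. By Baire's theorem, some $F_m$ contains a ball inside that set.

Finitely supported pmfs are dense. Hence there are a pmf $g$ with finite support $S\ni x$, and $\eps\in(0,1/2)$, such that
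$$(1-\theta)g+\theta\delta_z\in F_m\qquad\text{for all }z\notin S\text{ and }\theta\in\{\eps,2\eps\}.$$
Put $\eta=\eps g(x)/4$ and let $n\ge\eta^{-2}$. Under each of these pmfs, Chebyshev's inequality shows that, with probability at least $1/4$,
$$|W_n(x)|\le m,\qquad|p_n(x)-(1-\theta)g(x)|\le\eta,\qquad|p_n(z)-\theta|\le\eta.$$
Apply \eqref{eq:key} to one sample in $(S\cup\{z\})^n$ with these properties. By Step 1, the terms indexed by $S$ are $o(1)$, uniformly in $z$ and in the sample. Also $p_n(z)\ge\eps/2$. So there are $A$ and $n_0$, independent of $z$, such that for $n\ge n_0$,
\begin{equation}\label{eq:two}
|L_n(x,z)-u\Lambda_n(z)|\le A\{1+n^{-1/2}|\Lambda_n(z)|\},
\end{equation}
where $u\in[0,1]$ is the value of $p_n(x)$ in that sample.

The two choices of $\theta$ give values of $u$ at distance at least $2\eta$. Subtracting the two instances of \eqref{eq:two}, we obtain $\eta|\Lambda_n(z)|\le A\{1+n^{-1/2}|\Lambda_n(z)|\}$. Thus $|\Lambda_n(z)|\le2A/\eta$ once $\sqrt n\ge2A/\eta$. Then \eqref{eq:two} bounds $L_n(x,z)$ as well, uniformly in $z\notin S$. Step 1 covers the finitely many $z\in S$.
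\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:old}]
Let $\zeta_n=\sup_x\E(Z_{x,h_n}-x)^2\le\omega_n+\omega_n^2$. Then $1-K_{z,h_n}(z)\le\zeta_n/d_0^2$, and $K_{x,h_n}(z)\le\zeta_n/(x-z)^2$ for $x\ne z$. The points of $\T$ are $d_0$-separated, so
$$\|d_n\|_\infty\le(1+\pi^2/3)\,\zeta_n/d_0^2.$$
Now $\sup_z|c_{h_n}(z)-1|$ and the three quantities in $\mathbf{(B2)}$ are all at most $2\|d_n\|_\infty$. Both claims follow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:CMP}]
We extend the law of $Z_{x,h}-x$ to real targets, keeping its mass and mean fixed, and then expand in the target. As in the Kramers--Moyal derivation of the Fokker--Planck equation, the first-order term cancels because the mean is zero. Put $\nu=1/h$. In this proof, $\lesssim$ and $\asymp$ involve absolute constants only.

For real $t>0$, let $w_t(0)=1$ and, for integers $k\ge1$,
$$w_t(k)=\prod_{j=1}^k(1+j/t)^{-\nu},\qquad w_t(-k)=\prod_{j=0}^{k-1}(1-j/t)_+^{\nu}.$$
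The map $\tau\mapsto\sum_kkw_t(k)e^{\tau k}$ has a positive derivative and ranges over $\mathbb R$. Let $\tau=\tau_t$ be its zero, and let $P_t$ be the centered pmf on $\Z$ proportional to $w_t(k)e^{\tau k}$. With $m=te^{\tau/\nu}$,
\begin{equation}\label{eq:rec}
P_t(k-1)=\{(t+k)_+/m\}^{\nu}P_t(k),\qquad k\in\Z.
\end{equation}
For an integer $t=x\ge1$, we have $P_x(k)=K_{x,h}(x+k)$ and $m^\nu=\lambda(x,h)$. From now on $t\ge1$, and
$$s=ht,\quad\sigma=\max(1,\sqrt s),\quad q=\max\{P_t(1),P_t(-1)\},\quad v=\sum_kk^2P_t(k).$$

\paragraph{$\diamond$ Step 1: Bounds on $P_t$.}
We first show that
\begin{equation}\label{eq:m}
t\le m<t+1/2.
\end{equation}
Summing \eqref{eq:rec} over $k$ and using Jensen's inequality gives $1\ge(t/m)^\nu$. If $m\ge t+1/2$, then for every $k\ge1$,
$$\frac{P_t(-k)}{P_t(k)}=\prod_{j=1}^k\Big\{\frac{(t+j)(t+1-j)_+}{m^2}\Big\}^\nu<1,$$
which is impossible for a centered law.

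By \eqref{eq:rec} and \eqref{eq:m}, $0$ is a mode of $P_t$ and, for $k\ge1$,
$$P_t(\pm(k+1))\le\Big(1+\frac k{2t}\Big)^{-\nu}P_t(\pm k)\le\Big(1+\frac k{2s}\Big)^{-1}P_t(\pm k).$$
For $k\ge\sigma$, the last factor is at most $\{1+1/(2\sigma)\}^{-1}\le e^{-1/(3\sigma)}$. Since $\lceil\sigma\rceil\le2\sigma$ and $e^{2/3}<2$, we get
\begin{equation}\label{eq:env}
P_t(\pm k)\le2P_t(\pm1)\,e^{-k/(3\sigma)},\qquad k\ge1.
\end{equation}
We claim that
\begin{equation}\label{eq:moments}
\max_kP_t(k)\le e/\sigma,\qquad q\lesssim\sigma^{-1}e^{-1/(4s)},\qquad v\asymp q\sigma^3.
\end{equation}
The upper bound on $v$ follows from \eqref{eq:env}. If $s\ge1$ and $0\le k\le\sigma$, then $m\ge t$ gives $P_t(k)\ge P_t(0)e^{-k(k+1)/(2s)}\ge P_t(0)/e$. Summing over these $k$ yields $q\le P_t(0)\le e/\sigma$ and $v\gtrsim q\sigma^3$. If $s<1$, then $\sigma=1$ and $v\ge q$. In this case
$$P_t(1)\le\Big(\frac{t+1/2}{t+1}\Big)^\nu\le e^{-1/(4s)},\qquad P_t(-1)\le\sum_{k\ge1}kP_t(k)\lesssim P_t(1),$$
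by centering and \eqref{eq:env}. This proves \eqref{eq:moments}.

For fixed $h$, \eqref{eq:moments} gives $\max_zK_{x,h}(z)\to0$ as $x\to\infty$, so $\Var(Z_{x,h})\to\infty$. It also gives, with \eqref{eq:env},
\begin{equation}\label{eq:local}
1-K_{x,h}(x)\lesssim e^{-1/(4hx)},\qquad\Var(Z_{x,h})\lesssim x,\qquad x\ge1.
\end{equation}

\paragraph{$\diamond$ Step 2: Derivatives in the target.}
Put $\kappa=\nu\sigma^2/t^2$, and note that $\kappa\ge1/t$. We show that, for $h\le1/3$,
\begin{equation}\label{eq:der}
|\partial_t^jP_t(k)|\lesssim\kappa^j\sigma^{-1}e^{-1/(4s)}e^{-|k|/(4\sigma)},\qquad k\ne0,\quad j=0,1,2.
\end{equation}
For $j=0$, this follows from Step 1, and holds for all $h\le1$.

As $\nu\ge3$, each $t\mapsto w_t(k)$ is $C^2$, and its first two derivatives vanish wherever it does. Locally in $(t,\tau)$, only finitely many negative $k$ contribute to our series, while the terms with positive $k$ and their derivatives decay faster than exponentially. By the implicit function theorem, $P_t(k)$ is $C^2$ in $t$, and we may differentiate term by term:
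\begin{equation}\label{eq:orth}
\sum_k\partial_t^jP_t(k)=\sum_kk\,\partial_t^jP_t(k)=0,\qquad j=1,2.
\end{equation}
It suffices to consider $k$ in the support of $P_t$, that is, $k>-t-1$.

Put $\xi=|k|/\sigma$. Let $\rho(k)=1$ for $k\ge-1$, and $\rho(k)=t/(t+k+1)$ for $k\le-2$. In the latter case, \eqref{eq:rec} gives $\rho(k)^2P_t(k)\le P_t(k+1)$. Hence, by \eqref{eq:env},
\begin{equation}\label{eq:rho}
\rho(k)^2P_t(k)\le3q\,e^{-\xi/3},\qquad k\ne0.
\end{equation}
Let $a=\partial_t\log w_t$ and $b=\partial_t^2\log w_t$. The function $\log w_t(k)$ is a sum of $|k|$ terms $\pm\nu\log(1+j/t)$, with $|j|\le|k|$ and $t/(t+j)\le\rho(k)$. The first two derivatives of $\log(1+j/t)$ are
$$-\frac j{t(t+j)}\qquad\text{and}\qquad\frac j{t(t+j)}\Big(\frac1t+\frac1{t+j}\Big).$$
Therefore
$$|a|\le\frac{\nu\rho k^2}{t^2}=\kappa\rho\xi^2,\qquad|b|\le\frac{2\nu\rho^2k^2}{t^3}\le2\kappa^2\rho^2\xi^2.$$

The orthogonal projection of $L^2(P_t)$ onto the affine functions is
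$$\Pi g(k)=\sum_jg(j)P_t(j)+\frac kv\sum_jj\,g(j)P_t(j).$$
Suppose that $|g|\le A\rho^2(1+\xi)^4$. By \eqref{eq:rho}, the two sums are $\lesssim A(1+q\sigma)$ and $\lesssim Aq\sigma^2$ in absolute value. By \eqref{eq:moments}, it follows that $|\Pi g|\lesssim A(1+\xi)$.

Let $U=\partial_t\log P_t$. Since $\log P_t-\log w_t$ is affine in $k$, so are $U-a$ and $\partial_t^2P_t/P_t-(U^2+b)$. By \eqref{eq:orth}, both $U$ and $\partial_t^2P_t/P_t$ are orthogonal to the affine functions. Consequently,
\begin{equation}\label{eq:proj}
U=(I-\Pi)a,\qquad\partial_t^2P_t=P_t\cdot(I-\Pi)(U^2+b).
\end{equation}
The bound on $\Pi$ gives first $|U|\lesssim\kappa\rho(1+\xi)^2$, and then $|\partial_t^2P_t|\lesssim\kappa^2\rho^2(1+\xi)^4P_t$. Combining these with \eqref{eq:rho} and \eqref{eq:moments} proves \eqref{eq:der}.

\paragraph{$\diamond$ Step 3: Proof of \eqref{eq:col}.}
We begin with the distant targets. Let $x\ge1$ and $d=|x-z|$. By \eqref{eq:rec} and \eqref{eq:m}, $K_{x,h}(z)$ is at most $\prod_{i=x+1}^z\{(x+1)/i\}^\nu$ if $z>x$, and at most $\prod_{i=z+1}^x(i/x)^\nu$ if $z<x$. In both cases,
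$$K_{x,h}(z)\le\exp\Big\{-\frac{\nu d(d-1)}{2\max(x,z)}\Big\}.$$
If $d\ge2$ and $d>z/2$, then $\max(x,z)<3d$, and this bound is at most $e^{-\nu d/12}$. Since $K_{0,h}=\delta_0$, we obtain
\begin{equation}\label{eq:far}
\sum_{x:\ |x-z|\ge2,\ |x-z|>z/2}K_{x,h}(z)\lesssim e^{-1/(6h)}\lesssim h^2e^{-1/(7h)}.
\end{equation}
For $z\in\{0,1\}$, the only other contributions to $|c_h(z)-1|$ are $1-K_{z,h}(z)$ and $K_{z+1,h}(z)$. By \eqref{eq:local} they are $\lesssim e^{-1/\{4h(z+1)\}}$, so \eqref{eq:col} holds.

Now let $z\ge2$, and let $s,\sigma,\kappa$ refer to $t=z$. It remains to study
$$\Sigma=\sum_{|k|\le z/2}P_{z-k}(k).$$
For $t\in[z/2,3z/2]$ and $k\ne0$, \eqref{eq:der} gives
\begin{equation}\label{eq:der2}
|\partial_t^jP_t(k)|\lesssim\kappa^j\sigma^{-1}e^{-1/(6s)}e^{-|k|/(5\sigma)}.
\end{equation}
If $h>1/3$, the case $j=0$ shows that $\Sigma\lesssim1$. This is enough, because the right side of \eqref{eq:col} is then at least $Me^{-3/7}/9$. If $h\le1/3$, Taylor's formula and \eqref{eq:orth} give
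\begin{equation}\label{eq:taylor}
\Sigma-1=\frac12\sum_{|k|\le z/2}k^2\,\partial_t^2P_{t_k}(k)-\sum_{|k|>z/2}\{P_z(k)-k\,\partial_tP_z(k)\},
\end{equation}
with $t_k$ between $z$ and $z-k$. In the last sum, $1\le2|k|/z\le2\kappa|k|$. So every term of both sums is $\lesssim k^2\kappa^2\sigma^{-1}e^{-1/(6s)}e^{-|k|/(5\sigma)}$ in absolute value. Summing over $k$,
$$|\Sigma-1|\lesssim\kappa^2\sigma^2e^{-1/(6s)}=h^2\max(s^{-4},s^{-1})\,e^{-1/(6s)}\lesssim h^2e^{-1/(7s)}.$$
Together with \eqref{eq:far}, this proves \eqref{eq:col}.

\paragraph{$\diamond$ Step 4: Proof of \eqref{eq:collim}.}
Let $h\to0$ and $ht\to s_0\in(0,\infty)$, and put $\phi_s(k)=-k(k+1)/(2s)$. For fixed $k$, the explicit formulas above give
$$\log w_t(k)\to\phi_{s_0}(k),\qquad a(k)/h\to\partial_s\phi_{s_0}(k),\qquad b(k)/h^2\to\partial_s^2\phi_{s_0}(k).$$
By \eqref{eq:m}, $0\le\tau_t\le1/(2ht)$. By \eqref{eq:env}, every limit point of $P_t$ is therefore a centered pmf proportional to $e^{\phi_{s_0}(k)+\tau k}$ for some $\tau$. The only such pmf is $G_{s_0}$.

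For each $s$, $G_s$ is the centered exponential tilt of $e^{\phi_s}$. So it satisfies \eqref{eq:proj}, with derivatives taken in $s$ and with $\phi_s$ in place of $\log w_t$. By \eqref{eq:rho}, we may pass to the limit in the sums defining $\Pi$, and we obtain $h^{-2}\partial_t^2P_t(k)\to\partial_s^2G_{s_0}(k)$.

Finally, let $hz\to s_0$. The sum \eqref{eq:far} and the last sum in \eqref{eq:taylor} are exponentially small in $1/h$. Since $\sigma$ and $\kappa/h$ stay bounded, \eqref{eq:der2} allows dominated convergence in the first sum of \eqref{eq:taylor}. Hence
$$h^{-2}\{c_h(z)-1\}\to\frac12\sum_kk^2\,\partial_s^2G_{s_0}(k)=\frac{V''(s_0)}2.\qedhere$$
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:CMP}]
Put
$$B_f(h)=\sum_zf(z)\{c_h(z)-1\}=\sum_y\{K_hf(y)-f(y)\},$$
so that $\E C_n-1=B_f(h_n)$. We have $|K_hf(x)-f(x)|\le1-K_{x,h}(x)$. By \eqref{eq:local},
\begin{equation}\label{eq:beta}
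\beta_n(x)=-f(x)B_f(h_n)+\OO\big(e^{-1/\{4h_n(x+1)\}}\big).
\end{equation}
By Proposition \ref{prop:Cn}, it suffices to study $\sqrt n\beta_n(x)$.

\paragraph{$\diamond$ Step 1: Sufficiency in (a) and (b).}
Let $Y=X_1+1$. The function $\chi(s)=s^{-r}e^{-1/(7s)}$ is bounded and tends to $0$ as $s\to0$. If $\E Y^r<\infty$, then \eqref{eq:col} and dominated convergence give
$$|B_f(h)|\le Mh^{2+r}\,\E\{Y^r\chi(hY)\}=o(h^{2+r}).$$
If $\E e^{aY}<\infty$, the inequality $1/(7hY)+aY\ge2\sqrt{a/(7h)}$ gives
$$|B_f(h)|\le Me^{-2\sqrt{a/(7h)}}\,\E e^{aY}.$$
In each case, the stated bandwidth condition and \eqref{eq:beta} imply $\sqrt n\beta_n(x)\to0$.

\paragraph{$\diamond$ Step 2: Necessity in (a) and (b).}
For $y\ge1$,
$$\frac{K_{y,h}(y+1)K_{y,h}(y-1)}{K_{y,h}(y)^2}=\Big(\frac y{y+1}\Big)^{1/h}\ge e^{-1/(hy)}.$$
The arithmetic--geometric mean inequality gives $1-K_{y,h}(y)\ge2e^{-1/(2hy)}K_{y,h}(y)$, and so $\PP(Z_{y,h}\ne y)\ge\frac23e^{-1/(2hy)}$.

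For $0<\theta\le1$, let $g_\theta(z)=(1-e^{-\theta})e^{-\theta z}$. We have $e^{-u}-1+u\ge\theta^2/3$ for $|u|\ge\theta$. Since $\E Z_{y,h}=y$,
$$K_hg_\theta(y)-g_\theta(y)=g_\theta(y)\,\E\big\{e^{-\theta(Z_{y,h}-y)}-1+\theta(Z_{y,h}-y)\big\}\ge\tfrac29\theta^2g_\theta(y)e^{-1/(2hy)}.$$
The left side vanishes at $y=0$. Summing over $y\ge y_0=\lceil(\theta h)^{-1/2}\rceil$, we obtain
\begin{equation}\label{eq:geom}
B_{g_\theta}(h)\ge\tfrac29\theta^2e^{-\theta y_0-1/(2hy_0)}\ge\tfrac1{13}\theta^2e^{-2\sqrt{\theta/h}}.
\end{equation}

Suppose that the condition in (a) fails. Choose increasing $n_j$ such that $\theta_j=h_{n_j}\le2^{-j}$ and $\sqrt{n_j}\,\theta_j^{2+r}\ge4^j$. Let $f$ be the pmf proportional to $\sum_{j\ge1}2^{-j}\theta_j^rg_{\theta_j}$. It is positive everywhere. Its moment of order $r$ is finite, since that of $g_\theta$ is at most $\Gamma(r+1)\theta^{-r}$. By linearity and \eqref{eq:geom}, for some $c>0$,
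$$B_f(\theta_j)\ge c\,2^{-j}\theta_j^{2+r}\ge c\,\theta_j^{3+r}.$$
The remainder in \eqref{eq:beta} is thus negligible, and $\sqrt{n_j}\,\beta_{n_j}(x)\to-\infty$ for every $x$.

Suppose that the condition in (b) fails, so that $h_n\log^2n\ge\eps$ along a subsequence, for some $\eps\in(0,1)$. Take $f=g_\theta$ with $\theta=\eps/64$. By \eqref{eq:geom}, the remainder in \eqref{eq:beta} is again negligible, and $B_f(h_n)\ge\theta^2n^{-1/4}/13$ along the subsequence. So $\sqrt n\beta_n(x)$ is unbounded for every $x$.

\paragraph{$\diamond$ Step 3: Proof of (c).}
Let $\mu_h$ be the law of $hY$ divided by $\overline F(1/h)$. Define $\Psi_h(h(z+1))=h^{-2}\{c_h(z)-1\}$. Then
$$\frac{B_f(h)}{h^2\,\overline F(1/h)}=\int\Psi_h\,d\mu_h,\qquad|\Psi_h(s)|\le Me^{-1/(7s)}.$$
Regular variation gives $\mu_h((s,\infty))\to s^{-\alpha}$ for all $s>0$. So, on $(\eps,\infty)$, $\mu_h$ converges weakly to $\alpha s^{-\alpha-1}ds$. By \eqref{eq:collim} and the boundedness of $\Psi_h$,
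$$\int_{(\eps,\infty)}\Psi_h\,d\mu_h\longrightarrow\frac\alpha2\int_\eps^\infty V''(s)s^{-\alpha-1}ds.$$

Potter's bound \citep[Theorem 1.5.6]{BGT} states that $\overline F(u)/\overline F(t)\le2(t/u)^{\alpha+1}$ for $t\ge u\ge u_0$, with $u_0$ large enough. In particular, $1/\overline F(1/h)=\OO(h^{-\alpha-1})$. Using the first bound when $s/h$ is large and the second otherwise, we get $\mu_h((s,\infty))\le As^{-\alpha-1}$ for all $s\le1$ and all small $h$, with $A$ depending only on $f$. Therefore
$$\int_{(0,\eps]}|\Psi_h|\,d\mu_h\le AM\sum_{j\ge0}e^{-2^j/(7\eps)}(2^{j+1}/\eps)^{\alpha+1},$$
which tends to $0$ with $\eps$. Hence $\int\Psi_h\,d\mu_h\to\frac\alpha2\int_0^\infty V''(s)s^{-\alpha-1}ds$.

Two integrations by parts turn this limit into $A_\alpha$. The boundary terms vanish and the integrals converge: $V$, $V'$ and $V''$ are exponentially small at $0$, and $|V''|\le2M$ by \eqref{eq:col} and \eqref{eq:collim}. Finally, \eqref{eq:beta} gives $\sqrt n\beta_n(x)=-\{A_\alpha f(x)+o(1)\}\ell_n$, and Proposition \ref{prop:Cn} concludes.
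\end{proof}

\begin{proof}[Proof of Theorem \ref{th:CV}]
We work on the event $\|p_n-f\|_1\to0$. Write $C_{n,h}=\sum_zp_n(z)c_h(z)$. Removing $X_i=x$ from the sample gives
$$\fh_{n,h,-i}(x)=\frac{nC_{n,h}\fh_{n,h}(x)-K_{x,h}(x)}{nC_{n,h}-c_h(x)}=\fh_{n,h}(x)-\frac{R_{n,h}(x)}n,$$
where
$$R_{n,h}(x)=\frac{K_{x,h}(x)-c_h(x)\fh_{n,h}(x)}{C_{n,h}-c_h(x)/n}.$$
Therefore
$$CV_n(h)+\|p_n\|_2^2=\|\fh_{n,h}-p_n\|_2^2+\frac2n\sum_xp_n(x)R_{n,h}(x).$$
Let $h\to0$ with $n\ge2$ fixed. As in \eqref{eq:l1}, $\fh_{n,h}\to p_n$ in $\ell^1$, and $R_{n,h}(x)\to\{1-p_n(x)\}/(1-1/n)$. The definition of $\widehat h_n$ thus implies
\begin{equation}\label{eq:cv}
n\|\fh_{n,\widehat h_n}-p_n\|_2^2\le\eps_n+2\sum_xp_n(x)\Big\{\frac{1-p_n(x)}{1-1/n}-R_{n,\widehat h_n}(x)\Big\}.
\end{equation}

Choose $y$ with $f(y)>0$. By continuity and \eqref{eq:diag}, $\inf_{h\le h_0}K_{y,h}(y)>0$. Since $C_{n,h}\ge p_n(y)K_{y,h}(y)$, the quantities $C_{n,h}$, $1/C_{n,h}$ and $R_{n,h}(x)$ are bounded, uniformly in $h$, $x$ and large $n$. So the right side of \eqref{eq:cv} is bounded, and $\fh_{n,\widehat h_n}\to f$ in $\ell^2$.

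Suppose that $\widehat h_n\to h^*>0$ along a subsequence. Passing to a further subsequence, we may assume that $C_{n,\widehat h_n}\to\gamma$. Let $n\to\infty$ in the identity
$$K_{\widehat h_n}p_n(x)=C_{n,\widehat h_n}\,\fh_{n,\widehat h_n}(x).$$
By continuity and \eqref{eq:dom}, we get $K_{h^*}f=\gamma f$, which is excluded. Hence $\widehat h_n\to0$.

Now \eqref{eq:dom} gives $C_{n,\widehat h_n}\to1$, so $R_{n,\widehat h_n}(x)\to1-f(x)$ for each $x$. By \eqref{eq:dom} again, the right side of \eqref{eq:cv} tends to $0$. The limit law follows from the central limit theorem for independent, identically distributed, square-integrable elements of a separable Hilbert space, applied to $\delta_{X_i}-f\in\ell^2(\T)$.

For the CoM-Poisson kernel, $\lambda(x,h)$ is continuous in $h$ by the implicit function theorem. The rest of $\mathbf{(B3)}$ follows from \eqref{eq:col}, and non-proportionality from Proposition \ref{prop:fixed}, proved next.
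\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fixed}]
Write $K_x$ for the kernel with target $x$. In both cases $K_x$ has mean $x$, and $K_x(z)>0$ for $x\ge1$ and $0\le z\le x+1$. Moreover, there are a constant $A$ and a function $\varphi\ge0$ on $\N$, tending to infinity, such that $K\varphi\le\varphi+A$ and, as $x\to\infty$,
\begin{equation}\label{eq:phi}
\log K_x(1)=o(\varphi(x)),\qquad K_x(0)/K_x(1)\to0.
\end{equation}

For the binomial kernel, take $\varphi(z)=z^2$. The variance is less than $1$, $K_x(1)=x(x+1)^{-x}$ and $K_x(0)=(x+1)^{-x-1}$. For the CoM-Poisson kernel, take $\varphi(z)=z\log z$. The inequality $z\log z\le z\log x+z(z/x-1)$ and \eqref{eq:local} give $K\varphi\le\varphi+A$. By \eqref{eq:m}, $K_x(0)/K_x(1)=1/\lambda\le1/x$. Also $K_x(1)\ge1/D$, where $D=\sum_z(m^z/z!)^\nu\le e^{\nu(x+1)}$.

Suppose now that $Kf=\gamma f$ for a pmf $f$. Since $Kf(x)>0$ for large $x$, we have $\gamma>0$ and $f(x)>0$ for large $x$. By downward induction, $f(x)>0$ for all $x\ge1$.

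\paragraph{$\diamond$ Step 1: $\gamma\ge1$.}
We have $\gamma f(x)\ge K_x(1)f(1)$. By \eqref{eq:phi}, for each $\eps>0$, $f(x)e^{\eps\varphi(x)}\to\infty$. This function therefore attains its minimum $b_\eps$ over $x\ge1$ at some $x_\eps$. As $\eps\to0$, $\limsup b_\eps\le\inf_{x\ge1}f(x)=0$. Since $0<f(x_\eps)\le b_\eps$, it follows that $x_\eps\to\infty$.

For small $\eps$ we have $b_\eps\le f(1)$, and so
$$f(z)\ge b_\eps e^{-\eps\varphi(z)}-f(1)\one_{\{z=0\}},\qquad z\in\N.$$
Apply $K$ at $x_\eps$ and use Jensen's inequality:
$$\gamma f(x_\eps)\ge e^{-\eps A}f(x_\eps)-f(1)K_{x_\eps}(0)\ge\Big\{e^{-\eps A}-\gamma\frac{K_{x_\eps}(0)}{K_{x_\eps}(1)}\Big\}f(x_\eps).$$
Dividing by $f(x_\eps)$ and letting $\eps\to0$ gives $\gamma\ge1$.

\paragraph{$\diamond$ Step 2: $\gamma\ge1$ is impossible.}
The Markov chain $(Y_j)$ with transition kernel $K$, started at $x$, is a nonnegative integer-valued martingale. It converges almost surely, and so is eventually constant. No state $y\ge1$ is absorbing, so $Y_j=0$ eventually. Hence
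$$\gamma^jf(x)=\E f(Y_j)\longrightarrow f(0)\qquad\text{for every }x\ge1.$$
This rules out $\gamma>1$. If $\gamma=1$, it makes $f$ constant on $\N$, which is also impossible.

\paragraph{$\diamond$ Step 3: Inconsistency.}
For the binomial kernel, \eqref{eq:dom} gives $\ft_n(x)\to K_0^Bf(x)$ almost surely. Suppose that $\fh_n(x)\to f(x)$ in probability for all $x$, and choose $y$ with $f(y)>0$. Then $C_n=\ft_n(y)/\fh_n(y)$ converges in probability to a constant $\gamma$. Letting $n\to\infty$ in $\ft_n=C_n\fh_n$ gives $K_0^Bf=\gamma f$, a contradiction.
\end{proof}

\end{document}
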